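# A Short Proof for Best Arm Identification with Arm Erasures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit fixed-confidence best arm identification (BAI) when a learner's arm choices reach an agent over an erasure channel without feedback. Reddy, Karthik and Tan stated guarantees for two successive elimination algorithms, according to whether an erasure makes the agent (a) pull a uniformly random arm, or (b) repeat its previous pull. We give a short, self-contained proof of their main theorem, the guarantee for (b), for every instance and with the original constants. The proof consists of one union bound and one deterministic lemma, and it never solves for the time at which an arm is eliminated. For (a), we show that the stated guarantee is false when the means are unrestricted. The same lemma proves it, with unchanged constants, whenever the means lie in an interval of length 2.**

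## I. Introduction

A multi-armed bandit is a finite collection of unknown reward distributions, called *arms*, that can be sampled one at a time. In fixed-confidence best arm identification (BAI), the task is to name the arm of largest mean, with error probability at most $\delta$, using few samples. A standard method is successive elimination [2], which samples all remaining candidates equally and drops any that falls far enough behind. This paper concerns the analysis of that method when the instructions to pull arms can be lost.

### A. Motivation and Problem Setup

In the model of Reddy, Karthik and Tan [1], a *learner* sends arms to an *agent*, and each transmission is erased with probability $\varepsilon$. The learner sees the rewards but not the erasures. After an erasure, the agent either (a) pulls a uniformly random arm, or (b) repeats its previous pull. The algorithms proposed in [1] for these scenarios are called SEUNIF and MSEA, respectively.

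We take the guarantee for MSEA [1, Theorem 3], which treats the scenario with memory, as the main theorem of that paper. It is printed there without proof. For the guarantee on SEUNIF [1, Theorem 2], the reader is referred to the argument of [2]. Our aim is a complete proof of the main theorem that is simpler than the existing analyses would supply.

### B. Analytical Challenges and Contributions

Three things must be handled. A reward may come from the wrong arm. The sample size at which a gap is resolved solves a transcendental equation. Finally, MSEA tests only at the ends of ever longer rounds, so it can overshoot that sample size.

We reduce the first issue to a single one-sided inequality between the best arm and each rival. We avoid solving for the sample size or the overshoot by reading this inequality at a round that the rival has *survived*. Our results, with the theorems numbered as in [1], are as follows.

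- Theorem 3 is the guarantee for MSEA at full strength, with failure probability at most $3\delta/4$. Its whole proof is Lemma 1 and Section IV-B. The only concentration result it uses is the Gaussian Chernoff bound.
- Proposition 1 is a counterexample to [1, Theorem 2] as printed. Theorem 2 recovers that statement when the means differ by at most 2. Neither result is needed for Theorem 3.

### C. Related Works

Arm erasures were introduced for regret minimisation by Hanna et al. [3], [4]. The idea of sending an arm repeatedly and discarding the first rewards is theirs, as is the union bound over fully erased prefixes. Their analysis [4, Theorem 2] conditions on the absence of such prefixes, argues that this preserves the reward laws, and then applies two-sided confidence intervals.

The explicit expression with the constant 102 appears earlier, for models without these erasures, in [5, Theorem 2] and [6]. The proof in [5] locates the first sample size at which the confidence radius is small compared with the gap, and then estimates that sample size. Inversions of this kind lead to the Lambert $W$ function; see [7, Appendix A.1]. The recent work of Karakas et al. [8] on noisy actuation uses the same radius and the same threshold argument, with unspecified constants. The combination of [4] and [5] is the simplest earlier route to Theorem 3 that we know, and we compare with it in Section V.

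The individual devices used below are classical. Comparing each rival directly with the best arm goes back to Paulson [9]. Looking at the last round before elimination is familiar from regret analysis [10, Section 1.3.2]. Linearising a logarithm to resolve an implicit inequality is standard [11, Appendix A], and so is drawing all the randomness in advance [12, Section 4.6]. Our contribution is to combine them so that they yield the exact bound of [1] directly.

## II. Preliminaries

Let $K\ge2$, $[K]:=\{1,\dots,K\}$ and $\varepsilon,\delta\in(0,1)$. Logarithms are natural. Arm $a$ has reward law $\mathcal N(\mu_a,1)$, where $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_a:=\mu_1-\mu_a$ for $a\ne1$, and $\Delta_1:=\Delta_2$. Each transmission is erased independently with probability $\varepsilon$, and an arm that is not erased is pulled by the agent. The stopping time $\tau$ is the total number of transmissions.

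With $c:=\sqrt{8K/\delta}>4$, define

$$
r(s):=\sqrt{\frac{2\log(8Ks^2/\delta)}{s}}=2\sqrt{\frac{\log(cs)}{s}},
\qquad
F(d):=1+\frac{102}{d^2}\log\frac{64c}{d^2}. \tag{1}
$$

The radius $r$ is denoted $\alpha_\delta$ in [1]. The function $F$ is positive for all $d>0$. Indeed, with $y=64c/d^2$, the inequality $y\log y\ge y-1>-1$ gives $F(d)=1+\frac{102}{64c}\,y\log y>1-\frac{102}{256}$.

A random variable $W$ has *variance proxy* $v$ if $\mathbb E e^{\lambda(W-\mathbb EW)}\le e^{v\lambda^2/2}$ for all real $\lambda$. A Gaussian of variance at most $v$ is an example. The Chernoff bound states that then $\mathbb P(W<\mathbb EW-u)\le e^{-u^2/(2v)}$ for $u>0$. In particular, if $W$ has variance proxy $4/s$, then

$$
\mathbb P\big(W<\mathbb EW-2r(s)\big)\le e^{-s\,r(s)^2/2}=\frac{\delta}{8Ks^2}. \tag{2}
$$

Both algorithms of [1] have the following form, for deterministic integers $1\le k_n\le t_n$. We write $s_n:=k_1+\dots+k_n$, so that $s_0=0$ and $s_n\ge n$.

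> **Algorithm 1** Successive elimination in blocks
>
> Start with $S=[K]$. In rounds $n=1,2,\dots$, while $|S|>1$:
>
> 1. For each $a\in S$, send $a$ in a *block* of $t_n$ consecutive slots, and keep the last $k_n$ rewards.
> 2. For each $a\in S$, let $\widehat\mu_a(n)$ be the average of the $s_n$ rewards kept for $a$ so far.
> 3. Remove each $a\in S$ for which some $b\in S$ has $\widehat\mu_b(n)-\widehat\mu_a(n)>2r(s_n)$.
>
> Output the remaining arm.

Step 3 is the test $\mathrm{UCB}_a(n)<\mathrm{LCB}_b(n)$ of [1]. The next lemma concerns a single run and involves no probability.

**Lemma 1:** Let $d_2,\dots,d_K>0$ and $d_1:=\min_{a\neq1}d_a$. Consider a run of Algorithm 1 in which

$$
\widehat\mu_1(n)-\widehat\mu_a(n)\ge d_a-2r(s_n) \tag{3}
$$

whenever arms $1$ and $a\ne1$ are both sent in round $n$. Then arm 1 is never removed, and every arm $a\in[K]$ that is sent in a round $m+1\ge2$ satisfies $s_m\le F(d_a)-1$.

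*Proof:* By (3), no arm ever leads arm 1 by more than $2r(s_n)$, so arm 1 is never removed.

Suppose that $a$ is sent in round $m+1\ge2$. Then so is some $b\ne1$ with $d_b\ge d_a$: take $b=a$ if $a\ne1$, and any other remaining arm if $a=1$. Arm $b$ survived its comparison with arm 1 in round $m$, so (3) gives

$$
d_a\le d_b\le4r(s_m).
$$

Put $x:=d_a^2s_m/64$ and $y:=64c/d_a^2$. After squaring, the inequality reads $x\le\log(xy)$. Since $\log x\le x/e$, it follows that $(1-1/e)x\le\log y$. Finally, $64<102(1-1/e)$, and hence

$$
s_m=\frac{64x}{d_a^2}\le\frac{102}{d_a^2}\log y=F(d_a)-1. \qquad\blacksquare
$$

## III. Uniformly Random Pulls by the Agent Under Erasures

In this section, an erasure makes the agent pull an independent, uniformly random arm. Sending arm $a$ then produces a reward of mean

$$
(1-\varepsilon)\mu_a+\frac{\varepsilon}{K}\sum_{b=1}^K\mu_b,
$$

so the gaps seen by the learner are $\Delta_{\varepsilon,a}:=(1-\varepsilon)\Delta_a$.

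### A. The SEUNIF Algorithm and a Counterexample

SEUNIF is Algorithm 1 with $t_n=k_n=1$. Theorem 2 of [1] asserts that, on every instance, with probability greater than $1-\delta$, it outputs arm 1 and $\tau\le\sum_aF(\Delta_{\varepsilon,a})$. However, the observed rewards are Gaussian *mixtures*, whose variance grows with the spread of the means. The radius $r$ does not account for this.

**Proposition 1:** Let $K=2$, $\delta<\varepsilon^2/8$ and $(\mu_1,\mu_2)=(2r(1),0)$. Then SEUNIF outputs the wrong arm with probability greater than $\delta$.

*Proof:* With probability $(\varepsilon/2)^2$, both transmissions of round 1 are erased and the agent pulls the opposite arm each time. Given this event, $\widehat\mu_2(1)-\widehat\mu_1(1)\sim\mathcal N(2r(1),2)$, which exceeds $2r(1)$ with probability $1/2$. Thus arm 1 is removed with probability at least $\varepsilon^2/8>\delta$. $\blacksquare$

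For example, $\varepsilon=1/2$ and $\delta=0.01$ give $\mu_1\approx7.68$ and an error probability of at least $1/32$.

### B. Performance of SEUNIF

Some restriction on the instance is therefore necessary. The following one preserves all the constants.

**Theorem 2:** Suppose that $\mu_1-\mu_K\le2$. With probability at least $1-\delta/4$, both of the following hold.

1. SEUNIF stops and outputs arm 1.
2. Its stopping time satisfies $\tau\le\sum_{a=1}^KF(\Delta_{\varepsilon,a})$.

*Proof:* Independently for every pair $(a,n)$, draw in advance the reward $Y_{a,n}=\mu_{J_{a,n}}+Z_{a,n}$ to be observed if $a$ is sent in round $n$. Here $J_{a,n}$ is the arm that would be pulled, and $Z_{a,n}\sim\mathcal N(0,1)$ is independent of it.

Hoeffding's lemma [13] states that a variable confined to an interval of length $\ell$ has variance proxy $\ell^2/4$. Proxies add under independent sums, so $Y_{a,n}$ has proxy 2. Hence, for $a\neq1$, the average $\frac1n\sum_{i\le n}(Y_{1,i}-Y_{a,i})$ has mean $\Delta_{\varepsilon,a}$ and proxy $4/n$. By (2), the hypothesis of Lemma 1 holds with $d_a=\Delta_{\varepsilon,a}$, except with probability at most $K\sum_{n\ge1}\delta/(8Kn^2)\le\delta/4$.

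When it holds, arm 1 is never removed, and an arm $a$ that is sent in round $m+1\geq2$ has $m+1=s_m+1\le F(d_a)$. Also $1\le F(d_a)$, because $d_a\le2$. Thus each arm $a$ is sent at most $F(d_a)$ times, and both claims follow. $\blacksquare$

## IV. Repetition of the Previous Pull by the Agent Under Erasures

We now turn to the main theorem. In this section, an erasure makes the agent repeat its previous pull. What the agent does before its first successful reception plays no role in the proof. The spread of the means is unrestricted.

### A. The Modified Successive Elimination Algorithm

Fix $\alpha\in(0,1)$, and let

$$
T:=\max\left\{\left\lceil\frac{\log(2K/\delta+1)}{\alpha\log(1/\varepsilon)}\right\rceil,\,1\right\}. \tag{4}
$$

MSEA is Algorithm 1 with $t_n=nT$ and $k_n=\lceil(1-\alpha)nT\rceil$. In other words, it discards the first $\lfloor\alpha nT\rfloor$ rewards of each block in round $n$. (The input range in [1] also lists $\alpha=1$. At that value no reward is kept, and neither the empirical means nor the bound below is defined.)

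### B. Performance of MSEA

**Theorem 3:** With probability at least $1-3\delta/4>1-\delta$, both of the following hold.

1. MSEA stops and outputs arm 1.
2. Its stopping time satisfies $\tau\le\sum_{a=1}^K\beta_a$, where

$$
\beta_a:=\frac{T_a'}{1-\alpha}+\sqrt{\frac{2\,T\,T_a'}{1-\alpha}}+T,
\qquad
T'_a:=F(\Delta_a)=1+\frac{102}{\Delta_a^2}\log\frac{64\sqrt{8K/\delta}}{\Delta_a^2}.
$$

*Proof:* For every arm $a$ and round $n$, give each slot of the block $(a,n)$ an erasure indicator and an $\mathcal N(0,1)$ noise. Draw all of these independently and in advance, whether or not the block is ever sent. The reward in a slot is the mean of the arm actually pulled plus the noise of that slot. Each transmission uses fresh variables, so this realises the model.

Let $\bar Z_{a,n}$ be the average of the $s_n$ noises in the kept slots of the blocks $(a,1),\dots,(a,n)$. Call the pair $(a,n)$ *bad* if

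- the first $\lfloor\alpha nT\rfloor+1$ slots of its block are all erased, or
- $a\ne1$ and $\bar Z_{1,n}-\bar Z_{a,n}<-2r(s_n)$.

By (4), the first event has probability at most $\varepsilon^{\alpha nT}\le(1+2K/\delta)^{-n}$. The difference in the second event has law $\mathcal N(0,2/s_n)$, so (2) applies to it. As $s_n\ge n$,

$$
\mathbb P(\text{some pair is bad})
\le K\sum_{n\ge1}\left[\Big(1+\frac{2K}{\delta}\Big)^{-n}+\frac{\delta}{8Kn^2}\right]
\le\frac\delta2+\frac\delta4.
$$

Suppose that no pair is bad. In each block that is sent, the agent receives the arm no later than the first kept slot, and then pulls it until the block ends. Hence $\widehat\mu_a(n)=\mu_a+\bar Z_{a,n}$ for every arm $a$ sent in round $n$, and (3) holds with $d_a=\Delta_a$. By Lemma 1, arm 1 is never removed.

Let $a$ be any arm sent in round $m+1$, where $m\ge0$. Then $s_m\le T_a'$, by Lemma 1 if $m\ge1$ and by the positivity of $F$ if $m=0$. In the first $m$ rounds, $a$ was sent $N:=Tm(m+1)/2$ times, and at least a fraction $1-\alpha$ of these rewards was kept. Therefore $N\le T_a'/(1-\alpha)$. Since $Tm\le\sqrt{2TN}$, the number of transmissions of $a$ by the end of round $m+1$ is

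$$
N+Tm+T\le N+\sqrt{2TN}+T\le\beta_a.
$$

This holds for every round in which $a$ is sent. Thus MSEA stops after at most $\sum_a\beta_a$ transmissions, and the arm that remains is arm 1. $\blacksquare$

## V. Discussion and Future Work

Compared with the route through [4] and [5], the proof above omits the following steps.

1. *Finding a crossing time.* The larger root of $4r(s)=d$ is $-\frac{64}{d^2}W_{-1}\big(-\frac{d^2}{64c}\big)$, where $W_{-1}$ is the lower Lambert branch, and it exists only when $d^2\le64c/e$. We neither define nor estimate this root. The constant 102 comes from $\log x\le x/e$ alone.
2. *Converting that time into a round.* MSEA tests only at the sample sizes $s_1,s_2,\dots$. A crossing-time argument must find the first round past the crossing and check that the radius is still small there. At a survived round, the required inequality is already available, and no monotonicity of $r$ is used.
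3. *Conditioning on the channel.* The noises are exactly Gaussian without any conditioning. Erasures and large deviations therefore enter one union bound.
4. *Estimating each mean from both sides.* The single inequality (3) gives both correctness and the stopping time. It also leaves a factor of two to spare in the variance, which is what Theorem 2 uses.
5. *Deriving the best arm's count from the bounds for its rivals.* The choice of $b$ in Lemma 1 treats all arms together. This avoids comparing values of $F$, which is not monotone on $(0,\infty)$.

We have not considered the lower bound in [1, Proposition 1], or the question raised in [1] of a lower bound for scenario (b). For scenario (a), the example in Proposition 1 adapts to any finite first-round radius fixed in advance. It would be interesting to find an equally short analysis of an elimination rule that adapts to an unknown spread of the means.
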